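\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\nm}[1]{\left\lVert #1\right\rVert}
\newcommand{\dual}[1]{\left\langle #1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\journalname{}

\begin{document}

\title{Scale-Free Acceleration for Multiobjective Optimization: Near-Optimal Convergence to the Preferred Solution under Quasiconvex Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scale-Free Acceleration for Multiobjective Optimization}
\institute{}
\maketitle

\begin{abstract}
Scaling the objectives removes the effect of objective imbalances on first-order methods, provided that any Pareto solution is acceptable. We show that imbalances can also be removed when the solution is prescribed by a monotone quasiconvex preference, which need not be convex, continuous or real-valued. The proposed method requires a bound $R$ on the distance to a solution and exact solutions of linearized subproblems. For convex composite objectives with $L_i$-smooth parts, $T$ Jacobian evaluations suffice to reach a best outcome up to $\mathcal{O}(L_iR^2\log^2T/T^2)$ in objective $i$. If the preferred solution is unique and each smooth part is linear or has condition number at most $\kappa$, then $\mathcal{O}(\sqrt{\kappa}\log(2\kappa)\log(R/\varepsilon))$ evaluations locate it within distance $\varepsilon$. This is the single-objective lower bound up to the factor $\log(2\kappa)$, and it involves no scales, multipliers or constraint qualifications. Furthermore, $\kappa$ can be replaced by the condition number of one weighted sum that supports the solution, and it need not be known, at the cost of two more logarithmic factors. The key is a recursive search that replaces bisection on the optimal value. Finally, we obtain a local accelerated rate when one objective is nonconvex with smooth convex sublevel sets.
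\keywords{Multiobjective optimization \and Objective imbalances \and Quasiconvex preference \and Acceleration \and Parametric search}
\subclass{90C29 \and 90C25 \and 90C60}
\end{abstract}

\section{Introduction}

A multiobjective optimization problem (MOP) usually has a continuum of Pareto solutions, and a decision maker wants a particular one. The choice is expressed by a preference between vectors of objective values, for example through weights, aspiration levels, constraints, priorities or a bargaining rule \cite{M1999}. A preference is an ordering. It need not come with meaningful numerical values, just as the objectives need not come in comparable units.

Descent methods \cite{FS2000,TFY2019} and their accelerated versions \cite{TFY2022} compute some Pareto solution. If objective $i$ is $\mu_i$-strongly convex and $L_i$-smooth, the rate of the proximal gradient method is governed by $\tilde\kappa:=\max_iL_i/\min_i\mu_i$ \cite{TFY2023}. Chen, Tang and Yang \cite{CTY2024} observed that \emph{objective imbalances} can make $\tilde\kappa$ far larger than $\kappa:=\max_iL_i/\mu_i$, and asked how to close this gap between MOPs and single-objective problems (SOPs). By dividing objective $i$ by $L_i$, they obtained rates governed by $\kappa$ and, with momentum, by $\sqrt{\kappa}$. They left open adaptive scaling, acceleration with unknown $\mu_i$, and nonconvex objectives. Jiang \cite{J2026} recently gave an adaptive scaled method with non-accelerated sublinear rates.

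Scaling is harmless for the Pareto set, but it does not respect a prescribed trade-off. For a \emph{convex} monotone function of the objectives, Doikov and Nesterov \cite{DN2021} obtained a non-accelerated rate governed by $\kappa$. Zoll and Grimmer \cite{ZG2025}, building on Zhang and Lan \cite{ZL2022}, obtained an accelerated rate in terms of curvature constants weighted by the optimal multipliers. These constants must be supplied or searched for, and the cost of the search depends on their size. For a quasiconvex preference, the standard approach is bisection on its value \cite[Sect.~4.2.5]{BV2004}. The number of rounds then depends on how the preference is calibrated, and has no bound in terms of $\kappa$ and the desired distance to the solution. This leads to the following question: is the \emph{preferred} Pareto solution as easy to find as the minimizer of a single objective, whatever the preference and the imbalances?

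We study this question for the problem
\begin{equation}\label{P}
\min_{x\in X}\ h(F(x)),\qquad F_i:=f_i+g_i,\quad i=1,\dots,m. \tag{PMOP}
\end{equation}
Here $f_i:\R^n\to\R$ is convex and continuously differentiable, $g_i$ is proper, convex and lower semicontinuous, $X:=\bigcap_i\operatorname{dom}g_i$ is nonempty and closed, and $h$ is a monotone quasiconvex preference (Definition \ref{def:pref}). We count evaluations of $f$ and its Jacobian. As in \cite{CTY2024,DN2021}, subproblems in which $f$ is linearized are solved exactly. A bound $R$ on the distance from the initial point to a solution is given. The main contributions are as follows.

(i) We propose a scale-free accelerated method for MOPs (SFAMO). After $\mathcal{O}(N\log N)$ evaluations, it returns a point whose objective vector, lowered by $2L_iR^2/N^2$ in each component, is at least as good as the optimal one, provided that each $f_i$ is $L_i$-smooth (Theorem \ref{thm:convex}). The method does not use the $L_i$.

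(ii) If the solution is unique and each $f_i$ is linear or has condition number at most $\kappa$, restarted SFAMO locates it within distance $\varepsilon$ with $\mathcal{O}(\sqrt\kappa\log(2\kappa)\log(R/\varepsilon))$ evaluations (Theorem \ref{thm:linear}). The constant is absolute, and the bound is optimal up to $\log(2\kappa)$. It is in fact enough that one weighted sum supporting the solution has condition number $\kappa$. If $\kappa$ is unknown, $\log(2\kappa)$ becomes $\log^3(2\kappa)$ (Theorem \ref{thm:adaptive}). No such bound exists for preferences that are only monotone (Proposition \ref{prop:nonconvex}).

(iii) We obtain an accelerated rate, up to logarithms, for minimizing one nonconvex objective subject to bounds on the others. Its sublevel sets must be convex near the initial point, with radii of curvature at least $160R$ (Theorem \ref{thm:quasi}).

Our basic step combines Nesterov's averaging \cite{N2018} with the projections of level methods \cite{LNN1995}; Lan \cite{L2015} showed that such combinations need no smoothness parameters. Each step requires a comparison with the unknown optimal value. Megiddo's parametric search \cite{M1979} would settle each comparison by a full run, which costs $N^2$ steps and cancels the acceleration. The new ingredient is a search that costs only $\mathcal{O}(N\log N)$ steps. It is related in spirit to searching with errors \cite{R1980} and to saddlepoint search in matrices \cite{B1991}.

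The paper is organized as follows. Section \ref{sec2} contains notation and definitions, and Section \ref{sec3} recalls the scaled method. Sections \ref{sec4} and \ref{sec5} present the basic step and the search. Section \ref{sec6} establishes the convergence rates, Section \ref{sec7} treats a nonconvex objective, and Section \ref{sec8} discusses lower bounds. Conclusions are drawn at the end.

\section{Preliminaries}\label{sec2}

We write $[m]:=\{1,\dots,m\}$, $Jf(x)$ for the Jacobian of $f$, and $B(x,r)$ for the closed Euclidean ball. For $u,v\in\R^m$, $u\preceq v$ means $v-u\in\R^m_+$. For $\lambda\in\R^m_+$, we set $f_\lambda:=\sum_i\lambda_if_i$ and $F_\lambda:=\sum_i\lambda_iF_i$. A point $x^*\in X$ is a Pareto solution if no $x\in X$ satisfies $F(x)\preceq F(x^*)$ and $F(x)\ne F(x^*)$.

\begin{definition}
Let $L,\mu\ge0$ and $\nu\in[0,1]$. A differentiable function $\varphi$ is $(L,\nu)$-smooth if
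$$\varphi(v)\le\varphi(y)+\dual{\nabla\varphi(y),v-y}+\frac{L}{1+\nu}\nm{v-y}^{1+\nu}\quad\text{for all }v,y,$$
and $L$-smooth if this holds with $\nu=1$. A function $\varphi$ is $\mu$-strongly convex on $X$ if $\varphi-\frac\mu2\nm{\cdot}^2$ is convex on $X$.
\end{definition}

\begin{definition}\label{def:pref}
Let $\mathbb V$ be a totally ordered set, in which smaller means better. A map $h:\R^m\to\mathbb V$ is a \emph{monotone quasiconvex preference} for (\ref{P}) if
\begin{itemize}
\item[(H1)] $u\preceq v$ implies $h(u)\le h(v)$;
\item[(H2)] $h((1-\eta)u+\eta v)\le\max\{h(u),h(v)\}$ for all $u,v$ and $\eta\in[0,1]$;
\item[(H3)] $w\mapsto h(A(w)+g(w))$ attains its minimum on $B\cap X$, for every affine map $A$ and every closed ball $B$ that meets $X$.
\end{itemize}
\end{definition}

We assume (H1)--(H3) throughout, except in Proposition \ref{prop:nonconvex}. By (H1), a unique solution of (\ref{P}) is a Pareto solution.

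Condition (H3) says only that the subproblems are solvable. It holds whenever the sublevel sets of $h$ are closed. Indeed, by (H1) and the lower semicontinuity of $g$, the sublevel sets of $h(A+g)$ in $B\cap X$ are then compact, and they are nested.

\begin{example}
The following preferences satisfy (H1)--(H3).
\begin{itemize}
\item[(i)] Any nondecreasing convex $h:\R^m\to\R$, such as a weighted sum or maximum.
\item[(ii)] $h(u)=\max_i\psi_i(u_i)$, with arbitrary nondecreasing lower semicontinuous $\psi_i$.
\item[(iii)] The constraint preference: $h(u)=u_1$ if $u\preceq\bar c$, and $h(u)=\infty$ otherwise.
\item[(iv)] The Nash product: $h(u)=-\prod_i(\bar c_i-u_i)$ if $u\preceq\bar c$, and $h(u)=\infty$ otherwise.
\item[(v)] $h=(h_1,\dots,h_k)$ with the lexicographic order, where each $h_j$ is as in (i). Here (H3) follows by successive minimization.
\end{itemize}
\end{example}

\section{Scaling and prescribed preferences}\label{sec3}

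The scaled proximal gradient method of \cite{CTY2024} moves from $x^k$ by the solution of
$$\min_{d\in\R^n}\max_{i\in[m]}\left\{\frac{\dual{\nabla f_i(x^k),d}+g_i(x^k+d)-g_i(x^k)}{L_i}+\frac12\nm d^2\right\}.$$
In the strongly convex case, the distance to its limit contracts by the factor $\sqrt{1-1/\kappa}$ \cite[Theorem 4.1]{CTY2024}. The limit, however, is chosen by the method.

\begin{example}
Let $n=1$, $g=0$, $f_1(x)=\frac12x^2$ and $f_2(x)=\frac\zeta2(x-1)^2$ with $\zeta>1$, so that $\kappa=1$ and $\tilde\kappa=\zeta$. Every point of $[0,1]$ is a Pareto solution, and the scaled method stops there. For $h(u)=\max\{u_1,u_2\}$, the preferred solution is $\sqrt\zeta/(1+\sqrt\zeta)$. The classical bound for accelerated minimax methods \cite[Sect.~2.3]{N2018} is of order $\sqrt\zeta\log(1/\varepsilon)$. Scaling the objectives first removes $\zeta$, but moves the minimax point to $1/2$.
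\end{example}

We therefore use a subproblem that never compares objective values with squared distances, so that there is nothing to scale.

\section{A scale-free splitting step}\label{sec4}

We add to $\mathbb V$ a new least element $\bot$ and a new greatest element $\top$. The method works with two kinds of records.
\begin{itemize}
\item A \emph{primal record} $P=(x,c,a,p)$ consists of a point $x$, a vector $c\in\R^m$, a counter $a$ and a label $p$.
\item A \emph{dual record} $D=(z,b,q)$ consists of a point $z$, a counter $b$ and a label $q$.
\end{itemize}
Labels belong to $\mathbb V\cup\{\bot,\top\}$. The initial records are $P_0:=(x^0,0,0,\bot)$ and $D_0:=(x^0,0,\top)$. For a fixed radius $\tau>0$, the following step uses one evaluation and extends both records.

\begin{algorithm}[H]
\caption{\ttfamily Split$(P,D)$}\label{alg:split}
\begin{algorithmic}[1]
\STATE $\theta:=2/(a+2)$, \ $y:=(1-\theta)x+\theta z$
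\STATE $G(v):=f(y)+Jf(y)(v-y)+g(v)$ for $v\in X$
\STATE Choose $w$ minimizing $h\circ G$ on $B(z,\tau)\cap X$ and set $t:=h(G(w))$; if this set is empty, set $t:=\top$
\STATE $Z:=\{v\in X:h(G(v))<t\}$; let $z^+$ be the projection of $z$ onto the closure of $Z$, or $z^+:=z$ if $Z=\emptyset$
\STATE $P^+:=\big((1-\theta)x+\theta w,\ (1-\theta)c+\theta G(w),\ a+1,\ \max\{p,t\}\big)$
\STATE $D^+:=\big(z^+,\ b+1,\ \min\{q,t\}\big)$
\end{algorithmic}
\end{algorithm}

If $t=\top$, then $P^+$ has label $\top$ and is discarded. If $h$ is real-valued and convex, $t\neq\top$ and $Z\ne\emptyset$, then $z^+=w$, so that one convex subproblem is solved.

\begin{lemma}\label{lem:records}
Consider records obtained from $P_0$ and $D_0$ by applying Algorithm \ref{alg:split} repeatedly to arbitrary pairs of earlier records. Then the following statements hold.
\begin{itemize}
\item[$\mathrm{(i)}$] If $(x,c,a,p)$ is a primal record with $a\ge1$, then $x\in X$ and $h(c)\le p$. Moreover,
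$$\dual{\lambda,F(x)-c}\le 2L\tau^{1+\nu}a^{-\nu}$$
whenever $\lambda\in\R^m_+$ and $f_\lambda$ is $(L,\nu)$-smooth.
\item[$\mathrm{(ii)}$] If $(z,b,q)$ is a dual record, $v\in X$ and $h(F(v))<q$, then
$$\nm{z-v}^2\le\nm{x^0-v}^2-b\tau^2.$$
\end{itemize}
\end{lemma}

\begin{proof}
We use induction. The components of $G$ are convex, and $G\preceq F$ on $X$.

(i) Write $P^+=(x^+,c^+,a+1,p^+)$. If $a=0$, then $\theta=1$, and all terms with the factor $1-\theta$ are omitted below. We have $x^+\in X$ by convexity, and $h(c^+)\le p^+$ by (H2). Since $\nm{x^+-y}=\theta\nm{w-z}\le\theta\tau$,
\begin{align*}
\dual{\lambda,F(x^+)}&\le\dual{\lambda,G(x^+)}+\frac{L(\theta\tau)^{1+\nu}}{1+\nu}\\
&\le(1-\theta)\dual{\lambda,F(x)}+\theta\dual{\lambda,G(w)}+\frac{L(\theta\tau)^{1+\nu}}{1+\nu}.
\end{align*}
Let $E:=2L\tau^{1+\nu}$. Subtracting $\dual{\lambda,c^+}$ and using $2^\nu\le1+\nu$, we obtain
\begin{equation}\label{eq:rec}
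\dual{\lambda,F(x^+)-c^+}\le\frac{Ea^{1-\nu}}{a+2}+\frac{E}{(a+2)^{1+\nu}}
\le\frac{E}{(a+1)^\nu}\left(\frac{a+1}{a+2}+\frac1{a+2}\right),
\end{equation}
which is the claim for $a+1$.

(ii) Let $h(F(v))<\min\{q,t\}$. Then $v\in Z$ by (H1). The set $Z$ is convex by (H1) and (H2), and it does not meet $B(z,\tau)$ by the definition of $t$. Hence $\nm{z^+-z}\ge\tau$, and the projection inequality gives $\nm{z^+-v}^2\le\nm{z-v}^2-\tau^2$. \qed
\end{proof}

\begin{remark}
Suppose that the optimal value $h^*$ were known, and let $\tau=R/\sqrt N$. One would keep $P^+$ when $t\le h^*$ and $D^+$ otherwise. By (ii), the second case occurs at most $N$ times, so $2N$ steps give a primal record with $a\ge N$ and $p\le h^*$. When $h^*$ is unknown, there can be $2^{2N}$ possible runs. What makes them searchable is that a primal record serves every candidate value above its label, and a dual record serves every candidate value below its label.
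\end{remark}

\section{Searching for the unknown optimal value}\label{sec5}

This section uses only the counters and the labels. A \emph{node} is a pair $S=(P,D)$. Its \emph{depth} and its \emph{interval} are
$$|S|:=a+b,\qquad I(S):=[p,q)=\{t:p\le t<q\}.$$
Splitting $S$ produces the \emph{children} $(P^+,D)$ and $(P,D^+)$. They have depth $|S|+1$, and their intervals partition $I(S)$. Children with empty intervals are discarded. A family of nodes is a \emph{cover} of $S$ if their intervals are nonempty and have union $I(S)$. Our goal is a cover by a few nodes of large depth.

\begin{lemma}\label{lem:probe}
Let $I(S)=[p,q)$, $t\in I(S)$ and $k\ge1$. With $2k-1$ splits, one finds a node $S'$ with $|S'|\ge|S|+k$ and $I(S')\subseteq I(S)$ that is either \emph{upper}, meaning $I(S')\supseteq[t,q)$, or \emph{lower}, meaning $I(S')\supseteq[p,t]$.
\end{lemma}

\begin{proof}
Starting from $S=(P,D)$, pass $2k-1$ times to the child whose interval contains $t$. We arrive at a node $(P',D')$ with labels $p\le p'\le t<q'\le q$. One of the two counters has increased by at least $k$. If it is the primal counter, return the upper node $(P',D)$. Otherwise, return the lower node $(P,D')$. \qed
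\end{proof}

We call this procedure \emph{probing} $t$. It allows us to replace all but one member of a cover by two deep nodes.

\begin{lemma}\label{lem:reduce}
Let $\mathcal N$ be a finite cover of $S$ and $k\ge1$. With at most $(2k-1)\,\#\mathcal N$ splits, one finds $M\in\mathcal N$ and a family $\mathcal A$ of at most two nodes of depth at least $|S|+k$, such that $\{M\}\cup\mathcal A$ is a cover of $S$.
\end{lemma}

\begin{proof}
Let $I(S)=[p,q)$, let $p=t_1<\dots<t_l$ be the distinct left endpoints of the intervals of $\mathcal N$, and set $t_{l+1}:=q$.

Each $[t_j,t_{j+1})$ lies in the interval of a single member of $\mathcal N$. To see this, choose among the members with left endpoint at most $t_j$ one with the largest right endpoint $q'$. If $q'<t_{j+1}$, then $q'\in I(S)$. A member containing $q'$ would have left endpoint at most $t_j$ and right endpoint larger than $q'$, which is a contradiction.

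Now probe $t_1,t_2,\dots$ from $S$ until an upper node is returned, say at $t_j$. Set $j:=l+1$ if this never happens. Let $\mathcal A$ consist of the upper node from $t_j$ (if $j\le l$) and the lower node from $t_{j-1}$ (if $j\ge2$). If $j=1$, then $\mathcal A$ is already a cover, and $M$ is arbitrary. Otherwise, let $M$ be a member whose interval contains $[t_{j-1},t_j)$. \qed
\end{proof}

We denote the output by $(M,\mathcal A)=\texttt{Reduce}(S,\mathcal N,k)$. In the following recursion, the nodes of $\mathcal A$ are pushed twice as deep as is currently needed. For this reason, only $M$ requires a second recursive call.

\begin{algorithm}[H]
\caption{\ttfamily Search$(S,k)$}\label{alg:search}
\begin{algorithmic}[1]
\REQUIRE a node $S$ with $I(S)\ne\emptyset$, and $k\in\{1,2,4,\dots\}$
\IF{$k=1$}
\STATE Split $S$, and let $\mathcal N$ consist of its children with nonempty intervals
\ELSE
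\STATE $(M_1,\mathcal A_1):=\texttt{Search}(S,k/2)$
\STATE $(M_2,\mathcal A_2):=\texttt{Search}(M_1,k/2)$
\STATE $\mathcal N:=\mathcal A_1\cup\mathcal A_2\cup\{M_2\}$
\ENDIF
\RETURN $\texttt{Reduce}(S,\mathcal N,2k)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:search}
Algorithm \ref{alg:search} uses at most $20k\log_2(2k)$ splits. Its output $\{M\}\cup\mathcal A$ is a cover of $S$ with $\#\mathcal A\le2$, $|M|\ge|S|+k$, and $|A|\ge|S|+2k$ for all $A\in\mathcal A$.
\end{proposition}

\begin{proof}
We use induction on $k$, and first show that $\mathcal N$ is a cover of $S$ by nodes of depth at least $|S|+k$. This is clear for $k=1$. For $k\ge2$, the family $\{M_1\}\cup\mathcal A_1$ covers $S$ and $\{M_2\}\cup\mathcal A_2$ covers $M_1$, so $\mathcal N$ covers $S$. The nodes of $\mathcal A_1$ have depth at least $|S|+k$. The remaining nodes have depth at least $|M_1|+k/2\ge|S|+k$. Lemma \ref{lem:reduce} now gives the stated properties of the output.

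Let $C(k)$ be the largest possible number of splits. Then $C(1)\le1+2\cdot3\le20$. Since $\#\mathcal N\le5$, we have for $k\ge2$
$$C(k)\le2C(k/2)+5(4k-1)\le20k\log_2k+20k=20k\log_2(2k).$$
This completes the proof. \qed
\end{proof}

\section{Scale-free accelerated method for PMOPs}\label{sec6}

The complete method is described as follows.

\begin{algorithm}[H]
\caption{\ttfamily SFAMO$(x^0,R,N)$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\R^n$, $R>0$, $N\in\{1,2,4,\dots\}$
\STATE $\tau:=R/\sqrt N$, \ $(M,\mathcal A):=\texttt{Search}((P_0,D_0),2N)$
\STATE Among the primal records in $\{M\}\cup\mathcal A$ with counter $a\ge N$, choose one, $(\hat x,\hat c,\hat a,\hat p)$, with the smallest label
\RETURN $\hat x$, or $x^0$ if there is no such record
\end{algorithmic}
\end{algorithm}

Up to tie-breaking, its iterates do not change if the objectives are expressed in other units (with the same preference between outcomes), or if $h$ is relabeled by a strictly increasing map.

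\subsection{Convex objectives}

\begin{theorem}\label{thm:convex}
Assume that $B(x^0,R)$ meets $X$. Algorithm \ref{alg:main} uses at most $40N\log_2(4N)$ evaluations of $(f,Jf)$, and finds $\hat x\in X$ and $\hat c\in\R^m$ such that
\begin{equation}\label{eq:pref}
h(\hat c)\le h(F(v))\quad\text{for all }v\in B(x^0,R)\cap X,
\end{equation}
and
\begin{equation}\label{eq:err}
\dual{\lambda,F(\hat x)-\hat c}\le\frac{2LR^{1+\nu}}{N^{(1+3\nu)/2}}
\end{equation}
whenever $\lambda\in\R^m_+$ and $f_\lambda$ is $(L,\nu)$-smooth. In particular, if $f_i$ is $L_i$-smooth for $i\in[m]$ and a solution $x^*$ of {\rm(\ref{P})} lies in $B(x^0,R)$, then
$$h\left(F(\hat x)-\frac{2R^2}{N^2}(L_1,\dots,L_m)\right)\le h(F(x^*)).$$
\end{theorem}

\begin{proof}
The number of evaluations is given by Proposition \ref{prop:search}. Let $v\in B(x^0,R)\cap X$. The root has interval $[\bot,\top)$, so some returned node satisfies $p\le h(F(v))<q$ and $a+b\ge2N$. By Lemma \ref{lem:records}(ii), $0\le R^2-bR^2/N$. Hence $b\le N$ and $a\ge N$. The record in line 2 therefore exists, and
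$$h(\hat c)\le\hat p\le p\le h(F(v)).$$
Inequality (\ref{eq:err}) is Lemma \ref{lem:records}(i) with $\hat a\ge N$. The last assertion follows from (H1) by taking for $\lambda$ the coordinate vectors. \qed
\end{proof}

\begin{remark}
With $T$ evaluations, the error in an $L_i$-smooth objective is $\mathcal O(L_iR^2\log^2T/T^2)$. It does not depend on the other objectives, which may have different scales and different H\"older exponents.
\end{remark}

\subsection{Linear convergence to the preferred solution}

Let $x^*$ solve (\ref{P}) and let $h^*:=h(F(x^*))$. Theorem \ref{thm:convex} suggests a condition number that is invariant under scaling and relabeling.

\begin{definition}
For $s\ge0$, a point $x\in X$ is \emph{$s$-accurate} if there is $c\in\R^m$ with $h(c)\le h^*$ such that $\dual{\lambda,F(x)-c}\le Ls$ whenever $\lambda\in\R^m_+$ and $f_\lambda$ is $L$-smooth. The \emph{intrinsic condition number} $\kappa_*$ is the smallest constant in $[1,\infty)$ such that
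$$\nm{x-x^*}^2\le2\kappa_*s\quad\text{for all }s\ge0\text{ and all $s$-accurate }x.$$
We set $\kappa_*:=\infty$ if there is no such constant.
\end{definition}

We say that a nonzero $\lambda\in\R^m_+$ \emph{supports} $x^*$ if
\begin{equation}\label{eq:support}
\dual{\lambda,c}\le F_\lambda(x^*)\le F_\lambda(x)\quad\text{whenever }h(c)\le h^*\text{ and }x\in X.
\end{equation}

\begin{proposition}\label{prop:kappa}
Assume that $x^*$ is the unique solution of {\rm(\ref{P})}. Then the following statements hold.
\begin{itemize}
\item[$\mathrm{(i)}$] Suppose that $f_i$ is $L_i$-smooth and $F_i$ is $\mu_i$-strongly convex on $X$, with $L_i\le\kappa\mu_i$ for all $i\in[m]$ and some $\kappa\ge1$. The case $L_i=\mu_i=0$ is allowed. Then $\kappa_*\le\kappa$.
\item[$\mathrm{(ii)}$] If $X\ne\{x^*\}$, then some $\lambda$ supports $x^*$.
\item[$\mathrm{(iii)}$] If $\lambda$ supports $x^*$, $f_\lambda$ is $L$-smooth, and $F_\lambda$ is $\mu$-strongly convex on $X$ with $\mu>0$, then $\kappa_*\le\max\{1,L/\mu\}$.
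\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $x$ be $s$-accurate with vector $c$, so that $F_i(x)\le c_i+L_is$. Suppose that $\nm{x-x^*}^2>2\kappa s$. For $x_\eta:=(1-\eta)x^*+\eta x$ with $\eta\in(0,1)$, we have
$$F_i(x_\eta)\le(1-\eta)F_i(x^*)+\eta c_i+\eta\mu_i\left(\kappa s-\frac{1-\eta}2\nm{x-x^*}^2\right).$$
For small $\eta$, the last term is nonpositive for every $i$. Then $h(F(x_\eta))\le h^*$ by (H1) and (H2), which contradicts uniqueness.

(ii) The sets $C:=\{c:h(c)\le h^*\}$ and $F(X)+\R^m_+$ are convex and contain $F(x^*)$. By (H1), $C-\R^m_+=C$, so $C$ has nonempty interior. Suppose that this interior meets $F(X)+\R^m_+$. Then it contains some $F(x)$, and $x=x^*$ by uniqueness. For $v\in X\setminus\{x^*\}$ and small $\eta>0$, we get $(1-\eta)F(x^*)+\eta F(v)\in C$, so that $(1-\eta)x^*+\eta v$ is a second solution. This is impossible. Hence the two sets can be separated, which gives (\ref{eq:support}) with a nonzero $\lambda\in\R^m_+$.

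(iii) If $x$ is $s$-accurate with vector $c$, then (\ref{eq:support}) yields
$$\frac\mu2\nm{x-x^*}^2\le F_\lambda(x)-F_\lambda(x^*)\le\dual{\lambda,F(x)-c}\le Ls.$$
This completes the proof. \qed
\end{proof}

We now restart the method with a halved radius:
\begin{equation}\label{eq:restart}
x^{k+1}:=\texttt{SFAMO}(x^k,2^{-k}R,N),\qquad k=0,1,\dots
\end{equation}

\begin{theorem}\label{thm:linear}
Assume that $\kappa_*\le\kappa<\infty$ and $\nm{x^0-x^*}\le R$. Let $\{x^k\}$ be generated by {\rm(\ref{eq:restart})}, where $N\ge4\sqrt\kappa$ is a power of two. Then
$$\nm{x^k-x^*}\le2^{-k}R\quad\text{for all }k\ge0.$$
For the smallest such $N$ and $0<\varepsilon<R$, a point within distance $\varepsilon$ of $x^*$ is obtained with at most
$$320\sqrt\kappa\,\log_2(32\sqrt\kappa)\,\lceil\log_2(R/\varepsilon)\rceil$$
evaluations of $(f,Jf)$.
\end{theorem}

\begin{proof}
Suppose that $\nm{x^k-x^*}\le R_k:=2^{-k}R$. By Theorem \ref{thm:convex}, the point $x^{k+1}$ is $s$-accurate with $s=2R_k^2/N^2$. Hence
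$$\nm{x^{k+1}-x^*}^2\le4\kappa R_k^2/N^2\le R_k^2/4.$$
The smallest admissible $N$ is less than $8\sqrt\kappa$, which gives the count. \qed
\end{proof}

\begin{remark}
We note three consequences.
\begin{itemize}
\item[(i)] By Proposition \ref{prop:kappa}(i), the accelerated rate of \cite{CTY2024} is attained, up to a logarithm, for a prescribed solution. The bound contains neither $m$, nor the imbalance $\tilde\kappa/\kappa$, nor any constant associated with $h$.
\item[(ii)] By Proposition \ref{prop:kappa}(iii), finding $x^*$ is nearly as easy as minimizing a weighted sum that supports it, although the weights are unknown. No single objective needs to be strongly convex. For example, $f_i(x)=x_i^2/2$ on $\R^m$ with $g=0$ and $h(u)=\max_iu_i$ has $\kappa_*=1$.
\item[(iii)] Consider the problem of \cite[Sect.~4.2]{CTY2024}, where each $g_i$ is the indicator of a polyhedron, some $f_i$ are linear, and the others, including $f_1$, are smooth and strongly convex. For a feasible $x^0$, take the constraint preference with $\bar c=F(x^0)$. Its unique solution is a Pareto solution with $F(x^*)\preceq F(x^0)$, and $\nm{x^0-x^*}\le2\nm{\nabla f_1(x^0)}/\mu_1$. Theorem \ref{thm:linear} applies with the largest condition number of the nonlinear objectives. In contrast to \cite[Proposition 4.2]{CTY2024}, the rate is accelerated, and $x^*$ may be weakly Pareto optimal for the linear objectives.
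\end{itemize}
\end{remark}

\subsection{Unknown condition number}

Following the grid of restart schedules in \cite{RA2020}, we try $N=2^j$ for all $j\ge2$. The runs cannot be compared by their values of $h$, since these may all be infinite. We select one by Lepski's rule \cite{L1991} instead.

Given a budget $T$, let $\bar x_j$ be the result of
$$k_j:=\left\lfloor\frac{T}{40\cdot2^j(j+2)\,j(j-1)}\right\rfloor$$
iterations of (\ref{eq:restart}) with $N=2^j$, and set $r_j:=2^{-k_j}R$. Only finitely many $k_j$ are nonzero. Return $\bar x:=\bar x_j$ for the smallest $j$ such that
\begin{equation}\label{eq:lepski}
\nm{\bar x_j-\bar x_l}\le2r_l\quad\text{for all }l>j.
\end{equation}

\begin{theorem}\label{thm:adaptive}
Assume that $\kappa_*<\infty$ and $\nm{x^0-x^*}\le R$. The above procedure, whose only parameters are $x^0$,$R$ and $T$, uses at most $T$ evaluations, and
$$\nm{\bar x-x^*}\le6R\cdot2^{-T/\left(640\sqrt{\kappa_*}\,\log_2^3(8\sqrt{\kappa_*})\right)}.$$
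\end{theorem}

\begin{proof}
Run $j$ uses at most $T/(j(j-1))$ evaluations, and these numbers sum to $T$. Let $J:=\lceil\log_2(4\sqrt{\kappa_*})\rceil\ge2$. By Theorem \ref{thm:linear}, $\nm{\bar x_l-x^*}\le r_l$ for all $l\ge J$. Since $r_l$ is nondecreasing in $l$, the index $J$ satisfies (\ref{eq:lepski}). The selected index is therefore at most $J$, and
$$\nm{\bar x-x^*}\le\nm{\bar x-\bar x_J}+r_J\le3r_J.$$
The result follows from $2^J<8\sqrt{\kappa_*}$ and $(J+2)J(J-1)\le2J^3$. \qed
\end{proof}

\section{Acceleration with a nonconvex objective}\label{sec7}

The search of Section \ref{sec5} also applies when the quasiconvex function is an unknown objective. Consider
\begin{equation}\label{Q}
\min\{f_0(x):x\in X,\ F(x)\preceq\bar c\},\tag{QMOP}
\end{equation}
where $f_i$ is convex and $L_i$-smooth for $i\in[m]$, and $f_0:\R^n\to\R$ is continuous. We make the following assumption.
\begin{itemize}
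\item[(A)] There is a known $r\ge160R$ such that, for each $x\in B(x^0,5R)$, an oracle returns $f_0(x)$ and a unit vector $\xi(x)$ with
$$B(x-r\xi(x),r)\subseteq\{v:f_0(v)\le f_0(x)\}\subseteq\{v:\dual{\xi(x),v-x}\le0\}.$$
\end{itemize}
This is a local assumption for problems in which the other objectives keep the solution away from the minimizers of $f_0$. It holds with $\xi=\nabla f_0/\nm{\nabla f_0}$ if $f_0$ is quasiconvex and $L$-smooth with $\nm{\nabla f_0}\ge Lr>0$ on $B(x^0,5R)$. It is preserved by continuous strictly increasing transformations of $f_0$.

We represent each sublevel set by a convex function, in the spirit of the gauges of \cite{LG2023}. Let $e:=\xi(x^0)$, $\mathcal B:=B(x^0,R)$, and
$$\phi_t(v):=\inf\{\sigma\in\R:f_0(v-\sigma e)\le t\},$$
which is nonincreasing in $t$. For $y\in\mathcal B$ and $|s|\le4R$, let
$$y_s:=y+se,\qquad \ell_s(v):=\frac{\dual{\xi(y_s),v-y_s}}{\dual{\xi(y_s),e}}=\frac{\dual{\xi(y_s),v-y}}{\dual{\xi(y_s),e}}-s.$$

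\begin{lemma}\label{lem:gauge}
Under {\rm(A)}, the following statements hold for $y,v\in\mathcal B$ and $|s|,|s'|\le4R$.
\begin{itemize}
\item[$\mathrm{(i)}$] $\dual{\xi(y_s),e}\ge31/32$ and $|\ell_s(v)+s|\le2.1R$.
\item[$\mathrm{(ii)}$] $|\ell_s(v)-\ell_{s'}(v)|\le|s-s'|+6R\sqrt{|s-s'|/r}$.
\item[$\mathrm{(iii)}$] For $t=f_0(y_s)$, we have $\ell_s(v)\le\phi_t(v)\le\ell_s(v)+9\nm{v-y}^2/r$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x,x'\in B(x^0,5R)$ with $f_0(x')\le f_0(x)$. The point $x'-r\xi(x')+r\xi(x)$ lies in the ball of (A) for $x'$, and hence in the halfspace for $x$. Thus $r(1-\dual{\xi(x),\xi(x')})\le\nm{x-x'}$, that is,
\begin{equation}\label{eq:normals}
\nm{\xi(x)-\xi(x')}^2\le2\nm{x-x'}/r.
\end{equation}
Applying this to $y_s$ and $x^0$ gives (i). On unit vectors with $\dual{\xi,e}\ge31/32$, the map $\xi\mapsto\xi/\dual{\xi,e}$ is Lipschitz with constant $32/31+(32/31)^2\le2.1$. Together with (\ref{eq:normals}) and $\nm{v-y}\le2R$, this gives (ii).

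The first inequality in (iii) follows from the halfspace in (A). For the second, let $d:=v-\ell_s(v)e-y_s$ and $\eta:=\nm d^2/r$. Then $d\perp\xi(y_s)$ and $\nm d\le3\nm{v-y}\le6R$, so
$$\nm{d-\eta e}^2\le\left(1+\tfrac6{160}\right)^2\nm d^2\le2r\eta\dual{\xi(y_s),e}.$$
Hence $v-(\ell_s(v)+\eta)e=y_s+d-\eta e$ lies in the ball of (A) for $y_s$, and $\phi_t(v)\le\ell_s(v)+\eta$. \qed
\end{proof}

We modify lines 3 and 4 of Algorithm \ref{alg:split}, with $\mathbb V=\R$ and $\delta:=R^2/(rN^4)$. Let
$$Y:=\{v\in X\cap\mathcal B:G(v)\preceq\bar c\},\qquad W:=Y\cap B(z,\tau).$$
Call $s$ \emph{low} if $f_0(y_s)<p$ or if $\ell_s>0$ on $W$. By Lemma \ref{lem:gauge}(i), $-4R$ is low. We distinguish three cases.
\begin{itemize}
\item[(a)] If $W=\emptyset$, set $t:=\top$ and $Z:=Y$.
\item[(b)] If $W\ne\emptyset$ and $4R$ is low, take any $w\in W$, set $t:=p$, and discard $D^+$.
\item[(c)] Otherwise, use bisection to find a low $s_-$ and a non-low $s_+$ with $0<s_+-s_-\le\delta$. Take $w\in W$ with $\ell_{s_+}(w)\le0$, and set
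$$t:=\max\{p,f_0(y_{s_-})\},\qquad Z:=\{v\in Y:\ell_{s_-}(v)\le0\}.$$
Discard $D^+$ if $t=p$.
\end{itemize}
The discarded records belong to children with empty intervals, so the search never uses them. All the points $x,y,z,w$ remain in $\mathcal B$.

\begin{theorem}\label{thm:quasi}
Assume {\rm(A)}, and let {\rm(\ref{Q})} have a solution $x^*\in B(x^0,R)$. With the modified step, Algorithm \ref{alg:main} returns $\hat x\in X$ such that
$$F_i(\hat x)\le\bar c_i+\frac{2L_iR^2}{N^2}\quad(i\in[m]),\qquad
\operatorname{dist}\big(\hat x,\{f_0\le f_0(x^*)\}\big)\le\frac{43R^2}{rN^2}.$$
It uses at most $40N\log_2(4N)$ splits. Each split needs one evaluation of $(f,Jf)$ and $\mathcal O(\log(Nr/R))$ calls to the oracle for $f_0$.
\end{theorem}

\begin{proof}
Whenever $D^+$ is kept, $Z$ is convex and does not meet $B(z,\tau)$. In case (c), this holds because $t>p$ forces $\ell_{s_-}>0$ on $W$. Moreover, $x^*\in Z$ if $f_0(x^*)<t$, by (A). As in Lemma \ref{lem:records}(ii), every dual record with $f_0(x^*)<q$ therefore has $b\le N$.

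Next, let $\epsilon:=7R^2/(rN^2)$. We show by induction that primal records with $a\ge1$ satisfy
\begin{equation}\label{eq:phi}
\phi_p(x)\le\epsilon+\frac{36\tau^2}{ra}.
\end{equation}
In cases (b) and (c), the new label is $t$. In case (b), $\ell_{4R}\le-1.9R$ on $\mathcal B$, so $f_0(y_{4R})<p$. Lemma \ref{lem:gauge}(iii) then gives $\phi_t(x^+)\le-1.9R+36R^2/r<0$.

In case (c), $f_0(y_{s_+})\ge p$, so by continuity $t=f_0(y_s)$ for some $s\in[s_-,s_+]$. By Lemma \ref{lem:gauge}(ii), $\ell_s(w)\le\epsilon$. If $a\geq1$, we also have $\ell_s(x)\le\phi_t(x)\le\phi_p(x)$. Consequently,
$$\phi_t(x^+)-\epsilon\le(1-\theta)(\phi_p(x)-\epsilon)+9\theta^2\tau^2/r,$$
where the first term on the right is omitted if $a=0$. The calculation (\ref{eq:rec}) with $L=18/r$ and $\nu=1$ proves (\ref{eq:phi}).

As in the proof of Theorem \ref{thm:convex}, the selected record has $\hat a\ge N$ and $\hat p\le f_0(x^*)$. Hence $\phi_{f_0(x^*)}(\hat x)\le43R^2/(rN^2)$. If $f_0(\hat x-\sigma e)\le f_0(x^*)$ for some $\sigma<0$, then $f_0(\hat x)<f_0(x^*)$, by (A) and $\dual{\xi(\hat x),e}>0$. The bound on the distance follows. Finally, $G(w)\preceq\bar c$ at every step, so $\hat c\preceq\bar c$, and the estimate of Lemma \ref{lem:records}(i) gives the bound on $F_i(\hat x)$. \qed
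\end{proof}

\section{Lower bounds}\label{sec8}

Identical objectives with $h(u)=\max_iu_i$ turn (\ref{P}) into an SOP. In sufficiently high dimension, every deterministic first-order method for SOPs has worst-case error $\Omega(LR^2/T^2)$ on $L$-smooth convex functions. For $\kappa\ge2$ and $\varepsilon\le R/2$, it also needs $\Omega(\sqrt\kappa\log(R/\varepsilon))$ evaluations to come within distance $\varepsilon$ of the minimizer \cite{NY1983,DT2021}. Sampaio \cite{S2025} gives related lower bounds for Pareto stationarity. Thus the numbers of evaluations in Theorems \ref{thm:convex} and \ref{thm:linear} are optimal up to one logarithmic factor.

We finally show that (H2) cannot be dropped.

\begin{proposition}\label{prop:nonconvex}
Let $n=1$, $m=2$ and $g=0$. For every $T$, there is a continuous nondecreasing $h:\R^2\to\R$ with the following property. Every deterministic method with $T$ evaluations has error larger than $1/4$ on some instance with $\kappa\le3$ and a unique solution in $[0,1]$.
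\end{proposition}

\begin{proof}
Let $F^0(x):=(x^2/2,(x-1)^2/2)$, $K:=8(T+1)$, $x_j:=j/K$ for $0<j<K$, and
$$h(u):=\min_j\max_i\{u_i-F_i^0(x_j)\}.$$
Choose smooth functions $\beta_j\ge0$ supported in $\{x:|x-x_j|<1/(2K)\}$, with $\beta_j(x_j)>0$ and $|\beta_j''|\le1/2$. Then $F^j:=F^0-(0,\beta_j)$ has $\kappa\le3$.

For $l\ne j$, the strongly convex function $\max_i\{F^j_i-F^0_i(x_l)\}$ has minimum value $0$, attained at $x_l$. For $l=j$, it is negative slightly to the left of $x_j$. It is nonnegative outside the support of $\beta_j$, because $x_j$ is a Pareto solution for $F^0$. Hence $h\circ F^j$ has a unique minimizer, which lies in that support.

Run the method on $F^0$. Its queries miss the support of some $\beta_j$ with $j\le T+1$, and that of some $\beta_l$ with $l\ge K-T-1$. It therefore returns the same point for $F^j$ and $F^l$. The two solutions lie in $(0,1/4)$ and $(3/4,1)$, and the result follows. \qed
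\end{proof}

\section{Conclusions}

We have shown that prescribing a trade-off does not bring back the cost of objective imbalances. For a monotone quasiconvex preference with a unique solution, and objectives whose smooth parts are linear or have condition number at most $\kappa$, the preferred solution can be located with $\mathcal O(\sqrt\kappa\log(2\kappa)\log(R/\varepsilon))$ Jacobian evaluations. The results concern oracle complexity, and no numerical experiments are reported. The method is not a descent method, and nonlinear constraints encoded in $h$ may be violated by amounts that tend to zero.

Several questions remain open:
\begin{itemize}
\item We do not know whether the factor $\log(2\kappa)$ is necessary. If it is, it measures exactly the gap between SOPs and MOPs with a prescribed preference.
\item The subproblems are assumed to be solved exactly. For a discontinuous preference, the appropriate notion of an inexact solution is not clear.
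\item Theorem \ref{thm:quasi} is local and allows one nonconvex objective. It would be interesting to treat several such objectives, and to obtain global bounds.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{B1991} D. Bienstock, F. Chung, M. Fredman, A. Sch\"affer, P. Shor, and S. Suri. A note on finding a strict saddlepoint. \emph{Amer. Math. Monthly}, 98:418--419, 1991.
\bibitem{BV2004} S. Boyd and L. Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.
\bibitem{CTY2024} J. Chen, L. Tang, and X. Yang. Scaled proximal gradient methods for multiobjective optimization: improved linear convergence and Nesterov's acceleration. arXiv:2411.07253, 2024.
\bibitem{DN2021} N. Doikov and Y. Nesterov. Optimization methods for fully composite problems. arXiv:2103.12632, 2021.
\bibitem{DT2021} Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. arXiv:2101.09740, 2021.
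\bibitem{FS2000} J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. \emph{Math. Methods Oper. Res.}, 51:479--494, 2000.
\bibitem{J2026} S. Jiang. Auto-conditioned gradient descent methods for multiobjective optimization. arXiv:2611.17949, 2026.
\bibitem{L2015} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.}, 149:1--45, 2015.
\bibitem{LNN1995} C. Lemar\'echal, A. Nemirovskii, and Y. Nesterov. New variants of bundle methods. \emph{Math. Program.}, 69:111--147, 1995.
\bibitem{L1991} O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35:454--466, 1991.
\bibitem{LG2023} N. Liu and B. Grimmer. Gauges and accelerated optimization over smooth and/or strongly convex sets. arXiv:2303.05037, 2023.
\bibitem{M1979} N. Megiddo. Combinatorial optimization with rational objective functions. \emph{Math. Oper. Res.}, 4:414--424, 1979.
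\bibitem{M1999} K. Miettinen. \emph{Nonlinear Multiobjective Optimization}. Kluwer, 1999.
\bibitem{NY1983} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{N2018} Y. Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2nd edition, 2018.
\bibitem{R1980} R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer. Coping with errors in binary search procedures. \emph{J. Comput. System Sci.}, 20:396--404, 1980.
\bibitem{RA2020} V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. \emph{SIAM J. Optim.}, 30:262--289, 2020.
\bibitem{S2025} P. R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025.
\bibitem{TFY2019} H. Tanabe, E. H. Fukuda, and N. Yamashita. Proximal gradient methods for multiobjective optimization and their applications. \emph{Comput. Optim. Appl.}, 72:339--361, 2019.
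\bibitem{TFY2022} H. Tanabe, E. H. Fukuda, and N. Yamashita. An accelerated proximal gradient method for multiobjective optimization. \emph{Comput. Optim. Appl.}, 86:421--455, 2023.
\bibitem{TFY2023} H. Tanabe, E. H. Fukuda, and N. Yamashita. Convergence rates analysis of a multiobjective proximal gradient method. \emph{Optim. Lett.}, 17:333--350, 2023.
\bibitem{ZL2022} Z. Zhang and G. Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807, 2022.
\bibitem{ZG2025} A. Zoll and B. Grimmer. A universally optimal primal-dual method for minimizing heterogeneous compositions. arXiv:2503.07566, 2025.
\end{thebibliography}

\end{document}
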